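# A Consistency Barrier for Convex Programs in the De Persis–Tesi Parameterization of Data-Driven LQR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeng, Bako, and Ozay showed that two semidefinite programs for the direct data-driven linear quadratic regulator (LQR) are inconsistent under noise. We ask whether any convex program in the same variables can do better. We consider every convex program that keeps the Lyapunov constraint and sees the data only through the products $X_0Y$, $U_0Y$, and $X_1Y$. Its objective and remaining constraints are arbitrary and may change with the sample size, but are fixed before the data are seen. For independent Gaussian transitions with unknown excitation and noise covariances, we prove that every sequence of such programs gives an inconsistent gain for almost every plant and pair of covariances. We prove two further results for a single trajectory with white input. First, the three products cannot converge to their noise-free values on all plants near a given one, when the sign of the input matrix and the exact noise covariance are unknown. Second, for a scalar plant with pole $a>1$ and unknown input sign, stabilization with probability tending to one is possible exactly when the signal-to-noise ratio exceeds $(a-1)/2$.

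## I. Introduction

De Persis and Tesi [2] write the LQR problem as a semidefinite program (SDP) in one matrix $Y$ that multiplies the recorded data. The products $X_0Y$, $U_0Y$, and $X_1Y$ encode a Lyapunov matrix, a gain, and a closed loop, so no model is needed. The SDP is exact on noise-free data. On noisy data, Zeng, Bako, and Ozay [1] proved that it returns the zero gain. They also proved that the regularized version from [3], with a fixed weight, does so in the limit. Least squares followed by model-based design does not have this defect [4].

One may hope that the fault lies in these two programs. The weight could grow with the data length, as proposed in [1]. The penalty could be a different norm, or the constraints could be robustified as in [5]. The underlying question is whether *any* convex program in these variables can learn the LQR gain.

We study all convex programs that keep the Lyapunov constraint and use the data only through the three products. We impose no symmetry, smoothness, or bound on size. Our results are as follows.

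1. **The gain is inconsistent almost everywhere (Theorem 1).** Suppose the data are independent Gaussian transitions. Average over a compact set of generic plants, excitation covariances, and noise covariances. The probability of a gain error at most $\varepsilon$ is then at most $C\varepsilon$, where $C$ depends on neither the program nor the sample size. The set and the noise level may be arbitrarily small.
2. **The noise-free solution cannot be recovered from one trajectory (Theorem 2).** Near any controllable plant and any positive noise level, up to the sign of the input matrix, there are $2n$ plants with the following property. Every program misses the noise-free values of the three products on at least one of them, by a fixed amount and with fixed probability.
3. **Stabilization has an exact threshold (Theorem 3).** In the experiment of [1], consider the scalar plants $(a,\pm b)$ with $a>1$. Some sequence of programs stabilizes both with probability tending to one if and only if $b^2\sigma_u^2/\sigma_w^2>(a-1)/2$.

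The idea behind Theorem 1 is that optimality in such a program is certified by $n$ primal and $n$ dual vectors in $\mathbb R^{2n+m}$. A change of the data that is orthogonal to both families leaves the solution exactly where it was. We show that some change of this kind always moves the true LQR gain.

Earlier negative results concern particular penalties. Besides [1], the bias of norm penalties in data-driven predictive control is discussed in [6], and their optimistic character in [7]. The lower bounds in [8], [9] apply to general estimators, including consistent ones, so they do not give an error that persists with unlimited data. Solution maps of general parametric convex programs are universal approximators [10], so convexity alone is not the obstacle.

The consistent SDPs in [11], [12] lie outside our class, as does the matrix S-lemma design [13]. They use the data a second time, through a projector or a sample covariance. Theorem 1 shows that some such second use is necessary for a convex design in $Y$ that keeps the Lyapunov constraint and the gain formula.

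Two parts of our proof have classical antecedents. Passing from an averaged bound to an almost-everywhere statement follows Le Cam's treatment of superefficiency [14]. Comparing volumes along affine pieces that partition a space is familiar from optimal transport and convex analysis [15].

Section II collects preliminaries, and Section III defines the class of programs. Sections IV and V treat independent transitions and single trajectories. Section VI shows that Theorem 1 fails without its stability requirement, and Section VII concludes.

**Notation.** We write $\|\cdot\|$ for the spectral norm, $|\cdot|$ for the Euclidean or Frobenius norm, $\underline\sigma$ for the least singular value, and $\rho$ for the spectral radius. Lebesgue measure is $\operatorname{vol}$, the orthogonal projector onto a subspace $\mathcal A$ is $\operatorname{pr}_{\mathcal A}$, and $e_i$ is a coordinate vector. Let $d=2n+m$. A vector in $\mathbb R^d$ is split as $(x,u,x^+)$ or $(z,x^+)$, where $z=(x,u)$. Subscripts $z$ and $+$ select these two blocks.

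## II. Preliminaries

### A. The LQR gain

Fix $Q\succ0$ and $R\succ0$. For a stabilizable pair $(A,B)$, let $\Pi\succ0$ be the stabilizing Riccati solution. The optimal input is $u=-Kx$, where
$$K=K_{\rm lqr}(A,B)=(R+B^\top\Pi B)^{-1}B^\top\Pi A.$$
With $A_K=A-BK$,
$$\Pi=Q+K^\top RK+A_K^\top\Pi A_K,\qquad RK=B^\top\Pi A_K. \tag{1}$$
By the implicit function theorem, $\Pi$ and $K$ are real analytic on the open set of stabilizable pairs.

**Lemma 1.** *Let $A$ be invertible, and let $y\in\mathbb R^n$ and $\xi\in\mathbb R^m$ be nonzero. The derivative of $K_{\rm lqr}$ in the direction $[\dot A\;\;\dot B]=y\xi^\top[K\;\;I_m]$ is nonzero.*

*Proof.* Since $\dot A-\dot BK=0$, we have $\dot A_K=-B\dot K$. Differentiating the first identity in (1) and using the second gives $\dot\Pi=A_K^\top\dot\Pi A_K$, so $\dot\Pi=0$. Differentiating the second identity then gives
$$(R+B^\top\Pi B)\dot K=\xi y^\top\Pi A_K .$$
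The matrix $A_K$ is invertible because $A=(I+BR^{-1}B^\top\Pi)A_K$. Hence $\dot K\ne0$. ∎

### B. Smoothing a convex program

The next lemma removes the need for constraint qualifications. It is proved in the Appendix.

**Lemma 2.** *Let $F(V,y)$ be a closed proper convex function on a finite-dimensional space. There are real analytic convex functions $F_j$ with the following property. For every linear map $\mathcal D$ such that $F(\mathcal Dy,y)$ attains a finite minimum, the minimizer of least norm equals*
$$\lim_{\delta\downarrow0}\ \lim_{j\to\infty}\ \operatorname*{argmin}_y\ \big\{F_j(\mathcal Dy,y)+\delta|y|^2\big\}.$$

## III. Direct Data-Driven (DDD) LQR

Consider the system
$$x^+=Ax+Bu+w,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m. \tag{2}$$
We store $T$ observed transitions $(x,u,x^+)$ as the columns of
$$D=\begin{bmatrix}X_0\\U_0\\X_1\end{bmatrix}\in\mathbb R^{d\times T}.$$
The SDP of [2] minimizes
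$$\operatorname{trace}(QX_0Y)+\operatorname{trace}\big(RU_0Y(X_0Y)^{-1}(U_0Y)^\top\big)$$
over $Y\in\mathbb R^{T\times n}$, subject to the *Lyapunov constraint*
$$\begin{bmatrix}X_0Y-I_n&X_1Y\\(X_1Y)^\top&X_0Y\end{bmatrix}\succeq0. \tag{3}$$
The gain and the predicted closed-loop matrix are
$$\hat K=-U_0Y(X_0Y)^{-1},\qquad \hat A_{\rm cl}=X_1Y(X_0Y)^{-1}. \tag{4}$$
Constraint (3) implies $X_0Y\succeq I_n$ and $\rho(\hat A_{\rm cl})<1$. On noise-free, persistently exciting data, the optimal $DY$ equals
$$V^\circ(A,B)=\begin{bmatrix}P\\-KP\\A_KP\end{bmatrix},\qquad P=I_n+A_KPA_K^\top. \tag{5}$$

**Definition 1 (Convex DDD program).** A convex DDD program is a problem
$$\underset{Y,\ v}{\text{minimize}}\quad F(DY,Y,v), \tag{6}$$
where $Y\in\mathbb R^{T\times n}$, $v$ is a finite vector of auxiliary variables, and $F$ is a closed proper convex function that does not depend on $D$. Constraints are encoded by the value $+\infty$. If (6) attains a finite minimum, its *output* is the minimizer $(Y,v)$ of least norm. Otherwise it has no output.

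Some rule for ties is needed, since a solver could otherwise use $D$ to pick any point of a feasibility problem. A design all of whose optimizers are good has a good output in our sense, so our bounds apply to such designs.

The function $F$ may depend on $T$, $Q$, $R$, and prior knowledge. The class contains:

- the SDP of [2];
- its regularization by $\eta_T\operatorname{trace}(Y(X_0Y)^{-1}Y^\top)$ from [3], for any deterministic schedule $\eta_T\ge0$;
- any fixed convex penalty or constraint on $Y$, such as the $\ell_1$, spectral, or nuclear norm;
- the robust matrix inequalities of [5], taken non-strict and with a fixed multiplier.

The LQR objective itself may also be replaced.

**Definition 2 (Accuracy).** A program is *$\varepsilon$-accurate* on $D$ if it has an output with $X_0Y$ invertible, $\rho(\hat A_{\rm cl})\le1$, and $\|\hat K-K_{\rm lqr}(A,B)\|\le\varepsilon$.

If the program contains (3), only the condition on the gain matters. In particular, we do not ask that $\hat A_{\rm cl}$ be correct or that $X_0Y$ be bounded.

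## IV. Convex DDD LQR with Independent Transitions

### A. Inconsistency of every program

In this section the columns of $D$ are independent copies of $(z,x^+)$ from (2). The vectors $z\sim\mathcal N(0,\Sigma_z)$ and $w\sim\mathcal N(0,\Sigma_w)$ are independent, with $\Sigma_z,\Sigma_w\succ0$. Equivalently, the columns are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. Linear regression of $x^+$ on $z$ gives a diffeomorphism between $\Sigma$ and $(A,B,\Sigma_z,\Sigma_w)$, so the two parameterizations have the same null sets.

Let $\mathcal S$ be the set of $\Sigma\succ0$ for which $(A,B)$ is controllable and $A$ is invertible. It is open and has full measure. By the law of large numbers, least squares gives a consistent gain at every point of $\mathcal S$.

**Theorem 1.** *For every compact $\mathcal C\subset\mathcal S$ there is a constant $C=C(\mathcal C,Q,R)$ such that, for every $T$, every convex DDD program, and every $\varepsilon>0$,*
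$$\int_{\mathcal C}\mathbb P_\Sigma\big(\text{the program is }\varepsilon\text{-accurate}\big)\,d\Sigma\ \le\ C\varepsilon. \tag{7}$$
*Consequently, for every sequence of programs $(F_T)$ and almost every $\Sigma\succ0$,*
$$\lim_{\varepsilon\downarrow0}\ \liminf_{T\to\infty}\ \mathbb P_\Sigma\big(F_T\text{ is }\varepsilon\text{-accurate}\big)=0. \tag{8}$$
*In particular, if the programs contain (3), the set of $(A,B,\Sigma_z,\Sigma_w)$ on which $\hat K\to K_{\rm lqr}$ in probability has measure zero.*

Suppose the designer knows that $\Sigma$ lies in a small ball $\mathcal C$. Taking $\varepsilon=\operatorname{vol}(\mathcal C)/(2C)$ in (7) shows that, at every sample size, every program fails to be $\varepsilon$-accurate with average probability at least $1/2$. An exceptional null set is unavoidable, since a program can hard-code one gain.

**Remark 1.** By a union bound, (7) holds with constant $NC$ if an oracle picks the best of $N$ programs after seeing the data. Tuning over a grid of bounded size therefore does not restore consistency.

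### B. Proof of Theorem 1

For $S\in\mathbb R^{d\times d}$ with $SS^\top\in\mathcal S$, let $\kappa(S)$ be the LQR gain of the plant associated with $\Sigma=SS^\top$. We first find directions in which $\kappa$ moves. Below, $\mathcal V$ will be the range of $DY$, and $\mathcal A$ will be the orthogonal complement of the dual vectors.

**Lemma 3.** *Let $SS^\top\in\mathcal S$ and $K=\kappa(S)$. Let $\mathcal A\subset\mathbb R^d$ be a subspace of dimension at least $n+m$. Let $\mathcal V\ne\{0\}\times\{0\}\times\mathbb R^n$ be an $n$-dimensional subspace on which $u=-Kx$. Then there are $\phi\in\mathcal A$ and $c\perp\mathcal V$ such that $\kappa'(S)[\phi c^\top S]\ne0$.*

*Proof.* Put $\Theta=[A\;\;B]$, $J=[-\Theta\;\;I_n]$, and $E=[I_{n+m}\;\;0]^\top$. Then $J\Sigma=[0\;\;\Sigma_w]$, so $J\Sigma E=0$. In the direction $\dot S=\phi c^\top S$ we have $\dot\Sigma=\phi c^\top\Sigma+\Sigma c\phi^\top$. Differentiating $J\Sigma E=0$ gives
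$$\dot\Theta\,\Sigma_z=(J\phi)\,c^\top\Sigma E+\Sigma_wc_+\phi_z^\top. \tag{9}$$
Fix a nonzero $\xi\in\mathbb R^m$.

Suppose first that $J\phi\neq0$ for some $\phi\in\mathcal A$. Take $c=E[K\;\;I_m]^\top\xi$. Then $c\perp\mathcal V$ and $c_+=0$, so (9) gives $\dot\Theta=(J\phi)\xi^\top[K\;\;I_m]$.

Otherwise $\mathcal A=\ker J$, by dimension. We can then choose $\phi\in\mathcal A$ with $\phi_z=\Sigma_z[K\;\;I_m]^\top\xi$. Some $c\perp\mathcal V$ has $c_+\ne0$, since otherwise $\mathcal V$ would be the excluded subspace. Now (9) gives $\dot\Theta=(\Sigma_wc_+)\xi^\top[K\;\;I_m]$.

In both cases Lemma 1 applies. ∎

*Proof of Theorem 1.* Step 1 reduces (7) to a deterministic volume bound for smooth programs. Step 2 constructs lines along which the output is constant. Step 3 shows that the true gain moves along these lines, and Step 4 compares volumes.

**Step 1: Reduction.** Let $\mathcal K=\{S:SS^\top\in\mathcal C\}$, which is compact. Generate the data as $D=SZ$, where $Z\in\mathbb R^{d\times T}$ has independent standard Gaussian entries. The image of Lebesgue measure under $S\mapsto SS^\top$ has density proportional to $(\det\Sigma)^{-1/2}$, which is bounded below on $\mathcal C$. By Fubini's theorem, it suffices to prove, for every fixed $Z$, that
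$$\operatorname{vol}\{S\in\mathcal K:\text{the program is }\varepsilon\text{-accurate on }SZ\}\le C'\varepsilon, \tag{10}$$
with $C'$ depending only on $\mathcal K$, $Q$, and $R$.

Call a matrix $V\in\mathbb R^{d\times n}$ with row blocks $P,L,M$ *good for $S$* if $P$ is invertible and
$$\underline\sigma(MP^{-1})<2,\qquad \|LP^{-1}+\kappa(S)\|<2\varepsilon.$$
This is an open condition on $V$. An $\varepsilon$-accurate output makes $DY$ good, because $\underline\sigma\le\rho$. By Lemma 2 and two applications of Fatou's lemma, it suffices to bound the volume of those $S\in\mathcal K$ for which $SZY$ is good, when $(Y,v)$ minimizes
$$F(SZY,Y,v)+\delta(|Y|^2+|v|^2).$$
Here $F$ is now analytic and convex, and $\delta>0$. The bound must be uniform in $F$, $\delta$, $Z$, and $T$.

**Step 2: Lines of constant output.** The Hessian of this objective is at least $2\delta I$. Its minimizer is therefore unique and analytic in $S\in\mathbb R^{d\times d}$. At the minimizer, define the $d\times n$ matrices
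$$H(S)=ZY,\qquad V(S)=SH(S),\qquad G(S)=\nabla_VF(V(S),Y,v).$$
The optimality conditions are
$$Z^\top S^\top G+\nabla_YF+2\delta Y=0,\qquad \nabla_vF+2\delta v=0.$$
If $\Delta H(S)=0$ and $\Delta^\top G(S)=0$, the same $(Y,v)$ satisfies these conditions at $S+\Delta$. Hence
$$(H,V,G)(S+\Delta)=(H,V,G)(S). \tag{11}$$

Let $\mathcal O$ be the set of $S$ at which $G(S)$ and $H(S)$ both attain their maximal ranks. It is open, and its complement is null by analyticity. For $1\le i,k\le d$, the map
$$\Delta_{ik}(S)=\operatorname{pr}_{\ker G(S)^\top}\,e_ie_k^\top\,\operatorname{pr}_{\ker H(S)^\top}$$
is smooth on $\mathcal O$ and satisfies $\|\Delta_{ik}(S)\|\le1$. Fix $(i,k)$ and set
$$\Phi_t(S)=S+t\Delta_{ik}(S).$$
By (11), $\Phi_t$ preserves $H$, $V$, and $G$. It therefore preserves $\mathcal O$ and $\Delta_{ik}$, and $\Phi_t\circ\Phi_{t'}=\Phi_{t+t'}$. In particular, each $\Phi_t$ is a diffeomorphism of $\mathcal O$.

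**Step 3: The true gain moves.** For $\varepsilon\ge0$, let $\mathcal T_\varepsilon$ be the set of triples $(S,\mathcal A,\mathcal V)$ such that:

- $S\in\mathcal K$, $\dim\mathcal A\ge n+m$, and $\dim\mathcal V=n$;
- $|u+\kappa(S)x|\le2\varepsilon|x|$ on $\mathcal V$;
- some unit vector in $\mathcal V$ satisfies $|x^+|\le2|x|$.

These sets are compact in the Grassmannian topology, and they decrease to $\mathcal T_0$ as $\varepsilon\downarrow0$. The last condition excludes $\mathcal V=\{0\}\times\{0\}\times\mathbb R^n$.

Every matrix $\phi c^\top S$ with $\phi\in\mathcal A$ and $c\perp\mathcal V$ lies in the span of the matrices $\operatorname{pr}_{\mathcal A}e_ie_k^\top\operatorname{pr}_{(S^{-1}\mathcal V)^\perp}$. By Lemma 3, the continuous function
$$\max_{i,k}\big\|\kappa'(S)\big[\operatorname{pr}_{\mathcal A}e_ie_k^\top\operatorname{pr}_{(S^{-1}\mathcal V)^\perp}\big]\big\|$$
is positive on $\mathcal T_0$. By compactness, it is at least some $c_0>0$ on $\mathcal T_{\varepsilon_0}$ for some $\varepsilon_0>0$. We may assume $\varepsilon\le\varepsilon_0$, since otherwise $\operatorname{vol}(\mathcal K)\varepsilon/\varepsilon_0$ is a trivial bound.

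If $S\in\mathcal K$ and $V(S)$ is good for $S$, then $(S,\ker G(S)^\top,\operatorname{range}V(S))\in\mathcal T_\varepsilon$. Moreover, $S^{-1}\operatorname{range}V(S)=\operatorname{range}H(S)$. Up to a null set, these $S$ are therefore covered by the $d^2$ sets
$$\mathcal G_{ik}=\big\{S\in\mathcal K\cap\mathcal O:\ V(S)\text{ is good for }S,\ \|\kappa'(S)[\Delta_{ik}(S)]\|\ge c_0\big\}.$$
The function $\kappa$ has bounded second derivatives near $\mathcal K$. Thus there is $t_0\in(0,1]$ such that
$$\|\kappa(\Phi_t(S))-\kappa(S)\|\ge c_0t/2\qquad(S\in\mathcal G_{ik},\ 0\le t\le t_0). \tag{12}$$
The constants $c_0,\varepsilon_0,t_0$ depend only on $\mathcal K$, $Q$, and $R$.

**Step 4: Volume comparison.** Suppose $S$ and $\Phi_t(S)$ both lie in $\mathcal G_{ik}$, with $0\le t\le t_0$. The same $V$ is good for both, so their true gains differ by less than $4\varepsilon$. By (12), $t<8\varepsilon/c_0$.

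By the group property, for any $S'$ the set $\{t\in[0,t_0]:S'\in\Phi_t(\mathcal G_{ik})\}$ thus has diameter at most $8\varepsilon/c_0$. All these images lie in the closed unit neighborhood $\mathcal K_1$ of $\mathcal K$. Hence
$$\int_0^{t_0}\operatorname{vol}\big(\Phi_t(\mathcal G_{ik})\big)\,dt\le\frac{8\varepsilon}{c_0}\operatorname{vol}(\mathcal K_1). \tag{13}$$

The Jacobian determinant of $\Phi_t$ at $S$ is $p_S(t)=\det(I+t\Delta_{ik}'(S))$. We have no bound on $\Delta'_{ik}$, but $p_S$ is a polynomial of degree at most $d^2$ with $p_S(0)=1$. By equivalence of norms on these polynomials, $\int_0^{t_0}|p_S(t)|\,dt\ge c_1$ for some $c_1=c_1(d,t_0)>0$. The change of variables formula gives
$$\int_0^{t_0}\operatorname{vol}\big(\Phi_t(\mathcal G_{ik})\big)\,dt=\int_{\mathcal G_{ik}}\int_0^{t_0}|p_S(t)|\,dt\,dS\ \ge\ c_1\operatorname{vol}(\mathcal G_{ik}). \tag{14}$$
Combining (13) and (14) and summing over $(i,k)$ proves (10), and hence (7).

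Finally, Fatou's lemma and (7) show that the $\liminf$ in (8) has integral at most $C\varepsilon$ over $\mathcal C$. It is monotone in $\varepsilon$, so its limit vanishes almost everywhere on $\mathcal C$. Countably many compact sets cover $\mathcal S$, which proves (8). ∎

## V. Convex DDD LQR with a Single Trajectory

### A. Limits on recovery and stabilization

We now use the experiment of [1]. The columns of $D$ are $(x_t,u_t,x_{t+1})$ for $0\le t<T$. The inputs $u_t\sim\mathcal N(0,\sigma_u^2I_m)$, the noise vectors $w_t\sim\mathcal N(0,\Sigma_w)$, and the initial state are independent. The initial state has a fixed law with finite second moment. The plant need not be stable.

**Theorem 2.** *Let $(A_0,B_0)$ be controllable and let $\sigma_u,\sigma_w,\delta>0$. There are controllable pairs $(A,B_1),\dots,(A,B_n)$ within $\delta$ of $(A_0,B_0)$, covariances $\Sigma_1,\dots,\Sigma_n\succ0$ within $\delta$ of $\sigma_w^2I_n$, and constants $\varepsilon,p>0$ with the following property. For every $T$ and every convex DDD program, at least one of the $2n$ plants $(A,B,\Sigma_w)=(A,\pm B_i,\Sigma_i)$ satisfies*
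$$\mathbb P\big(\text{there is an output and }\|DY-V^\circ(A,B)\|\le\varepsilon\big)\le1-p.$$

For any sequence of programs, one of these plants satisfies the bound for infinitely many $T$. Thus the gain, the closed-loop matrix, and the Lyapunov matrix cannot all be consistent on the family. The next theorem concerns the gain alone.

**Theorem 3.** *Let $n=m=1$, $a>1$, $b>0$, and $\Sigma_w=\sigma_w^2>0$. Consider the two plants $(A,B)=(a,\pm b)$, and put*
$$\gamma=\frac{b^2\sigma_u^2}{\sigma_w^2},\qquad\lambda_*=\frac{a-\gamma}{1+\gamma}.$$

*(i) For every $T$ and every convex DDD program containing (3), at least one of the two plants satisfies*
$$\mathbb P\big(\text{there is an output and }a-B\hat K\le\lambda_*\big)\le3/4.$$

*(ii) For every $\lambda$ with $\lambda_*<\lambda<(a+\gamma)/(1+\gamma)$, there are convex DDD programs containing (3) for which $a-B\hat K\to\lambda$ in probability under both plants.*

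*Hence some sequence of such programs stabilizes both plants with probability tending to one if and only if $\gamma>(a-1)/2$.*

The threshold comes from the programs and not from a lack of information. For every $\gamma>0$, the sign of $U_0(X_1-aX_0)^\top$ identifies the plant with probability tending to one.

### B. Proofs of Theorems 2 and 3

Both proofs compare experiments that share one state trajectory.

**Lemma 4.** *Let $D^j$ be finitely many data matrices with the same $X_0$ and $X_1$, and with input blocks $U^j$. Suppose a convex DDD program has an output $(Y^j,v^j)$ on each. Then there is an index $*$ such that every probability vector $\mu$ with*
$$\sum_j\mu_j(U^j-U^*)Y^j=0 \tag{15}$$
*satisfies $\sum_j\mu_jY^j=Y^*$.*

*Proof.* Let $f_j$ be the optimal values. Among the indices with the largest value, let $*$ have the largest output norm. Put $(\bar Y,\bar v)=\sum_j\mu_j(Y^j,v^j)$. By (15), $D^*\bar Y=\sum_j\mu_jD^jY^j$. Convexity gives
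$$F(D^*\bar Y,\bar Y,\bar v)\le\sum_j\mu_jf_j\le f_*.$$
Thus $(\bar Y,\bar v)$ is optimal for $D^*$, and $f_j=f_*$ whenever $\mu_j>0$. Its norm is then at most that of $(Y^*,v^*)$. The least-norm minimizer is unique, so the two coincide. ∎

We now construct the experiments. Fix $A$ and $\Sigma_e\succ0$. Let $\zeta_t\in\mathbb R^n$ and $\xi_t\in\mathbb R^m$ be independent standard Gaussian sequences, independent of $x_0$, and define
$$x_{t+1}=Ax_t+\Sigma_e^{1/2}\zeta_t .$$
For $B$ with $\sigma_u^2BB^\top\prec\Sigma_e$, put
$$C_B=\sigma_uB^\top\Sigma_e^{-1/2},\qquad \Gamma_B=(I_m-C_BC_B^\top)^{1/2}\succ0.$$
For a sign $\alpha$ and an orthogonal $m\times m$ matrix $O$, set
$$u_t=\sigma_u(\alpha C_B\zeta_t+\Gamma_BO\xi_t),\qquad w_t=\Sigma_e^{1/2}\zeta_t-\alpha Bu_t. \tag{16}$$

**Lemma 5.** *For every $O$, (16) is an experiment on the plant $(A,\alpha B,\Sigma_e-\sigma_u^2BB^\top)$. Moreover, for fixed matrices $M_1$ and $M_2$,*
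$$\sigma_u\zeta_t=\alpha C_B^\top u_t+M_1w_t,\qquad \sigma_u\xi_t=O^\top\Gamma_Bu_t+M_2w_t. \tag{17}$$

*Proof.* Direct computation gives $\operatorname{Cov}(u_t)=\sigma_u^2I_m$, $\operatorname{Cov}(w_t,u_t)=0$, and $\operatorname{Cov}(w_t)=\Sigma_e-\sigma_u^2BB^\top$. Joint Gaussianity gives the first claim. The linear map $(\zeta_t,\xi_t)\mapsto(u_t,w_t)$ is invertible because its image has nonsingular covariance. The coefficients of $u_t$ in its inverse are found by taking covariances with $u_t$, which gives (17). ∎

*Proof of Theorem 2.* Let $L(A,B)=-KP$ be the middle block of (5). It is odd in $B$.

**Step 1: The plants.** Put $\Sigma_e=\sigma_w^2I_n+\sigma_u^2B_0B_0^\top$ and $q=\underline\sigma(\Gamma_{B_0})^2/2\in(0,1/2]$. Choose $A$ and then $B_1,\dots,B_n$ by Lemma 6 in the Appendix. Then $L(A,B_0)\ne0$, and the rows of the matrices $L_i=L(A,B_i)$ together span $\mathbb R^n$.

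Write $C_i=C_{B_i}$, $\Gamma_i=\Gamma_{B_i}$, and $\Sigma_i=\Sigma_e-\sigma_u^2B_iB_i^\top$. For $N\in\mathbb R^{m\times m}$ define
$$\Omega_{ki}(N)=\Gamma_k^{-1}\big[(1-2q)I_m-C_kC_i^\top-N\big]\Gamma_i^{-1}.$$
When $B_k=B_i=B_0$ and $N=0$, this matrix is $I_m-2q\Gamma_{B_0}^{-2}$, whose norm is at most $1-2q$. By taking the $B_i$ close enough to $B_0$, we obtain the closeness required in the theorem, together with a number $r_0>0$ such that, for all $k,i$,
$$\|\Omega_{ki}(N)\|\le1-q\quad\text{if }\|N\|\le r_0,\qquad\quad L_k\ne\frac{1-2q}{n}\sum_{l=1}^nL_l. \tag{18}$$

The convex hull of the orthogonal group is the unit ball of the spectral norm. We can therefore fix a finite set $\mathcal R$ of orthogonal matrices whose convex hull contains the ball of radius $1-q$. Use (16) to generate one data matrix $D^j$ for each $j=(i,\alpha,O)\in\{1,\dots,n\}\times\{\pm1\}\times\mathcal R$.

**Step 2: The residuals.** Suppose that, for some realization, every $D^j$ gives an output with $\|D^jY^j-V^\circ(A,\alpha B_i)\|\le\varepsilon$. In what follows, $\mathcal E$ denotes any term bounded by a constant times $\varepsilon$, with the constant independent of $T$, the program, and the realization.

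Let $W^j=[-A\;\;-\alpha B_i\;\;I_n]D^j$ be the noise matrix. Since $[-A\;\;-\alpha B_i\;\;I_n]$ annihilates $V^\circ(A,\alpha B_i)$,
$$U^jY^j=\alpha L_i+\mathcal E,\qquad W^jY^j=\mathcal E.$$
Let $*=(k,\alpha_*,O_*)$ be the index from Lemma 4, and write $\beta=\alpha\alpha_*$. Substituting (17) for experiment $j$ into (16) for experiment $*$ gives $(U^j-U^*)Y^j=r_j+\mathcal E$, where
$$r_j=\alpha_*\big[\beta I_m-C_kC_i^\top-\beta\,\Gamma_kO_*O^\top\Gamma_i\big]L_i .$$

**Step 3: A mixture with zero residual.** Let $\mathcal M$ be the compact convex set of probability vectors on the indices that, for each $i$, give mass $(1-q)/n$ to $\beta=1$ and mass $q/n$ to $\beta=-1$.

Take any $N_1,\dots,N_n$ of norm at most $r_0$. By (18) and the choice of $\mathcal R$, we can choose the conditional law of $O$ given $(i,\beta)$ so that $\beta O_*O^\top$ has mean $\Omega_{ki}(N_i)$. The resulting $\mu\in\mathcal M$ satisfies
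$$\sum_j\mu_jr_j=\frac{\alpha_*}{n}\sum_iN_iL_i.$$
Since the rows of the $L_i$ span $\mathbb R^n$, these sums fill a fixed ball around $0$ in $\mathbb R^{m\times n}$.

Consider the image of $\mathcal M$ under $\mu\mapsto\sum_j\mu_j(U^j-U^*)Y^j$. It is compact and convex. For small $\varepsilon$, it comes within half the radius of every point of that ball, so no hyperplane separates it from $0$. Hence some $\mu\in\mathcal M$ satisfies (15).

**Step 4: Contradiction.** Lemma 4 and (15) give
$$U^*Y^*=\sum_j\mu_jU^*Y^j=\sum_j\mu_jU^jY^j.$$
Therefore $L_k=\frac{1-2q}{n}\sum_iL_i+\mathcal E$. This contradicts (18) once $\varepsilon$ is below a constant independent of $T$ and the program.

So in every realization at least one experiment fails. By Lemma 5, the theorem holds with $p=1/(2n|\mathcal R|)$. ∎

*Proof of Theorem 3.* Use (16) with $B=b$, $\Sigma_e=b^2\sigma_u^2+\sigma_w^2$, and $O=\beta\in\{\pm1\}$. The four input rows are
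$$U^{\alpha\beta}=\alpha gE+\beta\,\Xi,\qquad E=X_1-aX_0,\qquad g=\frac{\gamma}{b(1+\gamma)}.$$
The row $\Xi$ has i.i.d. centered Gaussian entries and is independent of the states.

(i) Constraint (3) gives $|X_1Y|<X_0Y$, and hence
$$-(1+a)X_0Y<EY<0. \tag{19}$$
Since $\lambda_*=a-bg(1+a)$, the inequality $a-\alpha b\hat K\le\lambda_*$ is equivalent to
$$gEY+\alpha\beta\,\Xi Y\le-g(1+a)X_0Y.$$
Suppose it holds in all four experiments. Then (19) implies
$$\alpha\beta\,\Xi Y^{\alpha\beta}<0\qquad\text{for all }\alpha,\beta. \tag{20}$$
Let $(\alpha,\beta)$ be the index from Lemma 4. Put $Y'=Y^{\alpha,-\beta}$ and $Y''=Y^{-\alpha,\beta}$. By (20) and (19), respectively,
$$\alpha(U^{\alpha,-\beta}-U^{\alpha\beta})Y'=-2\alpha\beta\,\Xi Y'<0,\qquad \alpha(U^{-\alpha,\beta}-U^{\alpha\beta})Y''=-2gEY''>0.$$
Some mixture of these two indices therefore satisfies (15). By Lemma 4, $Y^{\alpha\beta}$ is a convex combination of $Y'$ and $Y''$. But (20) says that $\alpha\beta\,\Xi Y$ is positive at $Y'$ and $Y''$ and negative at $Y^{\alpha\beta}$, a contradiction. Thus at least one experiment fails in every realization, and one of the four fails with probability at least $1/4$.

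(ii) Write $\lambda=(a+\gamma f)/(1+\gamma)$ with $|f|<1$, and put $P=1/(1-f^2)$. Minimize $|Y|^2$ subject to $X_0Y=P$ and $X_1Y=fP$. These equalities imply (3). The solution depends only on the states, and
$$a-\alpha b\hat K=\lambda+\alpha\beta b\,\Xi Y/P.$$
Given the states, the last term is centered Gaussian with variance proportional to $|Y|^2$. It remains to show that the program is feasible with probability tending to one and that $|Y|\to0$ in probability.

The sequence $a^{-t}x_t$ has an almost surely nonzero limit, so $|X_0|$ is of exact order $a^T$. Also $|E|^2/T\to\Sigma_e$ and $\mathbb E|EX_0^\top|=O(a^T)$. Both rows therefore have diverging norms, and their normalized inner product tends to zero in probability. The least singular value of the matrix with rows $X_0$ and $E$ thus tends to infinity in probability. The constraints are $X_0Y=P$ and $EY=(f-a)P$, so both claims follow.

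For the last assertion, note that $\lambda_*\ge1$ exactly when $\gamma\le(a-1)/2$. In that case (i) rules out stabilization with probability tending to one. Otherwise $-1<\lambda_*<1<(a+\gamma)/(1+\gamma)$, and (ii) applies with any $\lambda\in(\lambda_*,1)$. ∎

## VI. An Example Without the Lyapunov Constraint

The condition $\rho(\hat A_{\rm cl})\le1$ was used in Theorem 1 only to exclude one subspace in Lemma 3. It cannot be dropped. We give a convex DDD program whose gain is consistent on an open set of scalar plants, with independent transitions and $Q=R=1$.

Fix $\theta_0=(a_0,b_0)$ with $a_0>0$ and $b_0\ne0$. Near $\theta_0$, (1) gives
$$\nabla\Pi=\frac{2A_K\Pi}{1-A_K^2}\,(1,-K),\qquad A_K>0.$$
The level curves of $\Pi$ are $a=\sqrt{(\Pi-1)(\Pi^{-1}+b^2)}$, which have positive second derivative in $b$. Hence $\nabla^2\Pi$ is negative along their tangents. For large $\ell$, the function $\psi=e^{-\ell\Pi}$ is therefore convex on a small closed disc around $\theta_0$. Set $\psi=+\infty$ outside the disc, and let $\psi^*$ be its conjugate. With $Z_0=[X_0^\top\;\;U_0^\top]^\top$, consider
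$$\underset{Y}{\text{minimize}}\quad \tfrac T2|Y|^2-X_1Y+\tfrac1T\psi^*(TZ_0Y).$$

Let $\hat\theta$ minimize $\frac12|X_1-\theta^\top Z_0|^2+\psi(\theta)$, and put $Y=(X_1-\hat\theta^\top Z_0)^\top/T$. Then $TZ_0Y\in\partial\psi(\hat\theta)$, so $\hat\theta\in\partial\psi^*(TZ_0Y)$. This shows that $Y$ is the unique solution of the program.

If $(a,b)$ is interior to the disc, then $\hat\theta\to(a,b)$ in probability. With probability tending to one, $Z_0Y=\nabla\psi(\hat\theta)/T$ is then a nonzero multiple of $(1,-K_{\rm lqr}(\hat\theta))$. Hence $\hat K=K_{\rm lqr}(\hat\theta)$ is consistent. However, $X_0Y\to0$ and $X_1Y\to\Sigma_w$, so $|\hat A_{\rm cl}|\to\infty$. This program obtains the right gain by giving up the meaning of $X_1Y(X_0Y)^{-1}$ as a closed loop.

## VII. Conclusion and Future Work

The inconsistency found in [1] is shared by all convex programs that keep the Lyapunov constraint and use the data only through $DY$. With independent Gaussian transitions and unknown covariances, their gains are inconsistent almost everywhere. With one trajectory and an unknown input sign, they cannot recover the noise-free solution on the families of Theorem 2, and scalar stabilization has an exact signal-to-noise threshold.

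Two cases are not settled here. Theorem 1 does not cover exactly known covariances, which form a null set. For a single trajectory with small noise, Theorem 2 rules out consistency of the full solution but not of the gain alone.

## Appendix

*Proof of Lemma 2.* Let $M_j(p)=\min_{p'}\{F(p')+\frac j2|p-p'|^2\}$ be the Moreau envelope of $F$. It is finite and convex, has a $j$-Lipschitz gradient, and increases pointwise to $F$ [16]. Convolving it with a sufficiently narrow centered Gaussian gives a real analytic convex function $F_j$ with $M_j\le F_j\le M_j+1/j$.

Fix $\delta>0$ and a feasible $\mathcal D$. Put
$$h(y)=F(\mathcal Dy,y)+\delta|y|^2,\qquad h_j(y)=M_j(\mathcal Dy,y)+\delta|y|^2.$$
Let $y_\delta$ be the unique minimizer of $h$, and let $y_j$ minimize $F_j(\mathcal Dy,y)+\delta|y|^2$. For $i\le j$,
$$h_i(y_j)\le h_j(y_j)\le h(y_\delta)+1/j.$$
Since $h_1$ is coercive, $(y_j)$ is bounded. Every cluster point $\bar y$ satisfies $h_i(\bar y)\le h(y_\delta)$ for all $i$, so $\bar y=y_\delta$. Thus $y_j\to y_\delta$.

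If $y^*$ is the least-norm minimizer of $F(\mathcal Dy,y)$, then
$$|y_\delta|\le|y^*|,\qquad F(\mathcal Dy_\delta,y_\delta)\le F(\mathcal Dy^*,y^*)+\delta|y^*|^2.$$
Lower semicontinuity and uniqueness of $y^*$ give $y_\delta\to y^*$. ∎

Conversely, if the iterated limit $y$ exists along $\delta=1/k$ and $F(\mathcal Dy,y)$ is finite, then $y$ is a minimizer by lower semicontinuity. The set of data with an output, and the output itself, are therefore Borel measurable.

**Lemma 6.** *Let $(A_0,B_0)$ be controllable. There are matrices $A$ arbitrarily close to $A_0$ such that $(A,B_0)$ is controllable, $L(A,B_0)\ne0$, and every neighborhood of $B_0$ contains $B_1,\dots,B_n$ for which the rows of the matrices $L(A,B_i)$ together span $\mathbb R^n$.*

*Proof.* The function
$$\chi(A,B_1,\dots,B_n)=\det\sum_iL(A,B_i)^\top L(A,B_i)$$
is analytic on the open set where every $(A,B_i)$ is stabilizable. This set is connected, because scaling $A$ to zero preserves stabilizability.

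Take $A=I_n/2$ and $B_i=\tau e_ie_1^\top$, where $e_i\in\mathbb R^n$ and $e_1\in\mathbb R^m$. As $\tau\to0$,
$$L(A,B_i)/\tau\to-\tfrac89R^{-1}e_1e_i^\top Q.$$
The rows of these limits span $\mathbb R^n$, so $\chi\not\equiv0$. Hence $\chi\ne0$ on a dense open set.

Take small balls around $A_0$ and $B_0$ on whose product all pairs are controllable, and call the second ball $\mathcal B$. Choose an invertible $A$ in the first ball such that $\chi(A,\cdot)\not\equiv0$ on $\mathcal B^n$. By analyticity, $\chi(A,\cdot)\ne0$ on a dense subset of $\mathcal B^n$. Finally, $B_0\ne0$ and the invertibility of $A$ give $K_{\rm lqr}(A,B_0)\ne0$, so $L(A,B_0)\ne0$. ∎
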